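# An Isolated Root-n Point among Power-Whitened Functional Correlations for Sparse Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional singular correlation and functional canonical correlation are the cases $\theta=0$ and $\theta=1$ of one criterion, which normalizes weight functions by the $\theta$th power of the auto-covariance operators. We determine how far one can move from $\theta=0$ when each curve is measured with noise at a bounded number (at least two) of random times. Assume sub-Gaussian data, $\alpha$-Hölder means and covariances with $\alpha>1$, and a separated first singular value. The minimax risk for the maximal covariance, and for the resulting correlation, is then of order
$$n^{-1/2}+|\theta|\,n^{-(1-\theta)\alpha/(2\alpha+1)},$$
up to a logarithmic factor in the second term, uniformly over compact sets of $\theta<1$. For fixed $\theta$, root-$n$ estimation is possible exactly when $\theta=0$ or $\theta\le-1/(2\alpha)$. Singular correlation is therefore an isolated point: a small fixed change of the exponent costs a power of $n$, even in the direction that involves no inverse operator. The lower bound holds for Gaussian data. It hides a sign in a long cycle of weak components and uses information percolation to show that this sign cannot be recovered.

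*Key words and phrases:* canonical correlation, functional data analysis, information percolation, longitudinal data, minimax lower bound, partial whitening, singular component

## 1. Introduction

Dependence between random functions $X$ and $Y$ is often summarized by the correlation of two projections $\langle u,X\rangle$ and $\langle v,Y\rangle$. Functional canonical correlation (Leurgans *et al.*, 1993; He *et al.*, 2003) maximizes this correlation, and is unstable because it inverts compact operators. Yang, Müller and Stadtmüller (2011) proposed to maximize instead the covariance over weight functions of unit norm. They estimated the resulting singular correlation from sparse and noisy measurements of $n$ pairs of curves. Under their bandwidth conditions, their error bound is at best $O_p(n^{-1/4})$.

Their motivation compares three normalizations, all of the form
$$\text{maximize }\operatorname{cov}(\langle u,X\rangle,\langle v,Y\rangle)\quad\text{subject to}\quad\langle u,A^\theta u\rangle=\langle v,B^\theta v\rangle=1,\tag{1}$$
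where $A$ and $B$ are the auto-covariance operators. Canonical correlation has $\theta=1$, singular correlation has $\theta=0$, and the proposal of Service *et al.* (1998) has $\theta=-1$. Fractional exponents are used for vector data in climatology, under the names partial whitening and continuum power CCA (Swenson, 2014, 2015). This suggests improving singular correlation by moving part of the way towards canonical correlation. One would expect the statistical difficulty to increase gradually with $\theta$.

We show that, for sparse designs, the difficulty is neither continuous nor monotone in $\theta$. For smoothness $\alpha=2$, under the tail and spectral gap conditions of Section 3.1, the minimax rates are as follows.

| Exponent | Inverse operator | Minimax rate |
|---|---|---|
| $\theta\le-1/4$ | no | $n^{-1/2}$ |
| $-1/4<\theta<0$ | no | $n^{-2(1-\theta)/5}$, up to logarithms |
| $\theta=0$ | no | $n^{-1/2}$ |
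| $0<\theta<1$ | yes | $n^{-2(1-\theta)/5}$, up to logarithms |

The third row improves the bound of Yang *et al.* (2011). It is what one would expect from the root-$n$ theory for eigenvalues of Hall *et al.* (2006) and Li and Hsing (2010). The main contribution is the second and fourth rows, together with the transition around $\theta=0$.

Later work on discretely observed curves includes rates for cross-covariances and singular components (Mostafaiy *et al.*, 2019), minimax bounds for eigenvalues (Holzmann and Wilk, 2026), and minimax rates for covariances and eigenfunctions (Yan and Yao, 2026). To our knowledge, no minimax result for (1) with non-integer $\theta$ was available.

The closest precedent for the discontinuity is due to Lepski *et al.* (1999), who found that the $L_r$ norm of a regression function is easier to estimate when $r$ is an even integer. As in their work, our hypotheses share many moments. Here these are spectral moments of a positive operator, and what has to be hidden is the operator's eigenbasis. Cycles with matching spectral moments have been used in lower bounds for graph spectra (Jin *et al.*, 2023). We embed such a cycle in a Gaussian process and analyze it by the information percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020).

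Section 2 defines the targets and gives a perturbation expansion. Section 3 describes the estimator and Section 4 states the risk bounds. The example behind the lower bound is in Section 5, followed by remarks in Section 6. The assumptions and remaining proofs are in the Appendix.

## 2. Power-Whitened Singular Values and Correlations

Let $X,Y$ be square integrable processes on $[0,1]$, with joint covariance operator
$$\Sigma=\begin{pmatrix}A&G\\G^*&B\end{pmatrix}.$$
For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. One can write $G=A^{1/2}RB^{1/2}$ with $\|R\|\le1$ (Baker, 1973). For $\theta<1$ put
$$p=1-\theta,\qquad M=A^{p/2}RB^{p/2}.$$
This compact operator is $A^{-\theta/2}GB^{-\theta/2}$, interpreted on the ranges of $A$ and $B$. Suppose its largest singular value is simple, with unit left and right singular functions $\phi,\psi$. The targets are
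$$\sigma_\theta=\|M\|,\qquad\rho_\theta=\frac{\sigma_\theta}{\langle\phi,A^p\phi\rangle^{1/2}\langle\psi,B^p\psi\rangle^{1/2}}.\tag{2}$$
They are the maximal covariance in (1) and the correlation of the maximizing projections, which have $u=A^{-\theta/2}\phi$ and $v=B^{-\theta/2}\psi$. Definition (2) remains meaningful when these weight functions are not square integrable. At $\theta=0$ it gives the first singular value and the functional correlation of Yang *et al.* (2011).

Throughout, $\Theta\subset(-\infty,1)$ is compact, $\Lambda\ge2$, $0<g\le1/2$, and $\tau_\theta$ denotes either $\sigma_\theta$ or $\rho_\theta$.

**Proposition.** *There are $C,\lambda_0>0$, depending only on $\Theta,\Lambda,g$, with the following property. Let $\theta\in\Theta$ and $0<\lambda\le\lambda_0$. Let $\Sigma,\Sigma'$ be joint covariance operators whose diagonal blocks have norm at most $\Lambda$, and for each of which the first two singular values of $M$ differ by at least $g$. If $\|\Sigma'-\Sigma\|\le\lambda$, then*
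$$\left|\tau_\theta(\Sigma')-\tau_\theta(\Sigma)-\langle D,\Sigma'-\Sigma\rangle_{HS}\right|\le C\left(|\theta|\lambda^{1-\theta}+\lambda^{3/2}\right),\tag{3}$$
*where $D=D(\Sigma,\lambda,\theta)$ does not depend on $\Sigma'$ and $\|D\|_{HS}\le C(1+\lambda^{-\theta})$.*

Taking $\lambda=\|\Sigma'-\Sigma\|_{HS}$ shows that $\tau_\theta$ is Lipschitz in Hilbert–Schmidt norm on this set of operators for every $\theta\le0$.

## 3. Estimation Methods

### 3.1 The sampling model

For independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, we observe times $S_{il},T_{il}$ and values
$$U_{il}=X_i(S_{il})+\varepsilon_{il}\quad(l\le L_i),\qquad V_{il}=Y_i(T_{il})+\varepsilon'_{il}\quad(l\le L_i'),$$
where $2\le L_i,L_i'\le m$ and $m$ is fixed.

Let $\mathcal P_\theta$ be the class of models satisfying (A1)–(A4) in the Appendix. These require independent random times with densities bounded above and below, $\alpha$-Hölder means and covariances with $\alpha>1$, sub-Gaussian marginals and errors, and a gap $g$ after the first singular value of $M$. Means, design densities and error distributions are unknown. Write
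$$\delta_n=n^{-\alpha/(2\alpha+1)}.$$
Constants $c,C$ depend only on $\Theta,\alpha,m,\Lambda,g$.

### 3.2 Estimating the covariance

The kernel of $G$ is the difference of two regression functions on $[0,1]^2$. The first is that of $U_{i1}V_{i1}$ on $(S_{i1},T_{i1})$. The second, the product of the means, is that of $U_{2i-1,1}V_{2i,1}$ on $(S_{2i-1,1},T_{2i,1})$. The kernels of $A$ and $B$ have analogous representations, using two different measurements of the same curve in the first regression.

Estimate these six regression functions by least squares, with piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on an $N_1\times N_1$ grid, where $N_1=\lceil n^{1/(2\alpha)}\rceil$. Set an estimate to zero if it is not unique. Doing this separately in the two halves of the sample gives independent estimates $\check\Sigma_1,\check\Sigma_2$ of $\Sigma$.

Let $\Pi$ be the componentwise $L_2$ projection onto piecewise polynomials of the same degree on $N_0=\lceil n^{1/(2\alpha+1)}\rceil$ equal intervals. Fix a sequence that is dense, in operator norm, among the covariance operators of $\mathcal P_\theta$. The pilot estimate $\hat\Sigma$ is its first element whose operator norm distance to $\Pi\check\Sigma_1\Pi$ is within $\delta_n$ of the infimum.

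### 3.3 Estimating the singular value and the correlation

With $\lambda=C_0\delta_n$ for a sufficiently large constant $C_0$, we use the usual sample-split one-step correction,
$$\hat\tau_\theta=\tau_\theta(\hat\Sigma)+\langle D(\hat\Sigma,\lambda,\theta),\check\Sigma_2-\hat\Sigma\rangle_{HS},\tag{4}$$
truncated to the interval $[0,\sup_{\mathcal P_\theta}\tau_\theta]$.

## 4. Asymptotic Properties

For either target, define the minimax risk
$$\mathcal R_n(\theta)=\inf_{\hat\tau}\sup_{\mathcal P_\theta}E|\hat\tau-\tau_\theta|,$$
where the infimum is over all estimators.

**Theorem 1.** *Under (A1)–(A4), for all sufficiently large $n$ and all $\theta\in\Theta$,*
$$\mathcal R_n(\theta)\ge c\left\{n^{-1/2}+|\theta|\,\delta_n^{1-\theta}(\log n)^{-9}\right\}.$$
*The bound holds already for centered Gaussian processes, uniform observation times and standard normal errors.*

**Theorem 2.** *Under (A1)–(A4), for all sufficiently large $n$ and all $\theta\in\Theta$, the estimator (4) satisfies*
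$$\sup_{\mathcal P_\theta}E|\hat\tau_\theta-\tau_\theta|\le C\left\{n^{-1/2}+|\theta|\,\delta_n^{1-\theta}\right\}.$$

Despite the logarithmic gap, these bounds identify the root-$n$ exponents exactly. Their uniformity in $\theta$ also shows how much whitening can be added without changing the rate.

**Corollary.** *Assume (A1)–(A4).*

*(i) For fixed $\theta<1$, $\mathcal R_n(\theta)=O(n^{-1/2})$ if and only if $\theta=0$ or $\theta\le-1/(2\alpha)$. For all other $\theta<1$,*
$$\mathcal R_n(\theta)=n^{-(1-\theta)\alpha/(2\alpha+1)+o(1)}.$$

*(ii) Let $\theta_n\to0$. For $\mathcal R_n(\theta_n)=O(n^{-1/2})$ it is sufficient that $|\theta_n|=O(n^{-1/(4\alpha+2)})$, and necessary that $|\theta_n|=O\{n^{-1/(4\alpha+2)}(\log n)^9\}$.*

The isolation of $\theta=0$ comes from the observation scheme. If the curves are observed completely and without noise, the sample covariance has expected Hilbert–Schmidt error $O(n^{-1/2})$. Taking an approximately nearest covariance in the class and using the Lipschitz property of Section 2 then gives the rate $n^{-1/2}$ for every $\theta\le0$.

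## 5. A Least Favourable Example

Let
$$k=\lceil2m\log n\rceil,\qquad N=k\lceil n^{1/(2\alpha+1)}/k\rceil,\qquad\gamma=\delta_nk^{-3}.$$
Divide $[0,1]$ into $k$ equal *blocks* $I_1,\dots,I_k$, and more finely into $N$ equal *cells*, indexed by $h=1,\dots,N$. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. For signs $\omega_h\in\{-1,1\}$ define
$$u_j(t)=\begin{cases}\sqrt k\,\varphi(kt-j+1),&j=1,k,\\[2pt]\sqrt k\sum_{h:\ \text{cell }h\subset I_j}\omega_h\,\varphi(Nt-h+1),&1<j<k.\end{cases}$$
The functions $1,u_1,\dots,u_k$ are orthonormal. With one further sign $\chi$, link the $u_j$ in a cycle:
$$v_1=u_2-\chi u_1,\qquad v_j=u_{j+1}-u_j\quad(1<j<k),\qquad v_k=u_1-u_k.$$
For independent standard normal $\eta_0,\dots,\eta_k$, let
$$X(t)=\eta_0+\sqrt\gamma\sum_{j=1}^k\eta_jv_j(t),\qquad Y(t)=\frac{\eta_0+\eta_k}{\sqrt2}.\tag{5}$$
The observation times are uniform and the errors are standard normal.

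### 5.1 Values of the targets

The Gram matrix $\Psi_\chi$ of $v_1,\dots,v_k$ has diagonal entries $2$, neighbouring entries $-1$ and corner entries $-\chi$. Its orthonormal eigenvectors are $k^{-1/2}(e^{\mathrm ijx})_{j\le k}$, for the $k$ angles $x$ with $e^{\mathrm ikx}=\chi$. The eigenvalues are $2-2\cos x$. Thus, for $\nu>0$,
$$J_\nu(\chi):=(\Psi_\chi^\nu)_{kk}=\frac1k\sum_{x:\,e^{\mathrm ikx}=\chi}(2-2\cos x)^\nu=\sum_{l\in\mathbb Z}\chi^lc_{lk}(\nu).$$
Here $c_j(\nu)=c_{-j}(\nu)$ are the Fourier coefficients of $(2-2\cos x)^\nu$. The classical beta integral and the reflection formula give, for $j>\nu$,
$$c_j(\nu)=\frac{(-1)^j\,\Gamma(2\nu+1)}{\Gamma(\nu+j+1)\Gamma(\nu-j+1)}=-\frac{\sin\pi\nu}{\pi}\,\frac{\Gamma(2\nu+1)\Gamma(j-\nu)}{\Gamma(j+\nu+1)}.$$
These coefficients are summable and have a common sign. For large $k$, uniformly over compact sets of $\nu>0$, it follows that
$$|J_\nu(1)-J_\nu(-1)|=4\sum_{l=1,3,5,\dots}|c_{lk}(\nu)|\asymp|\sin\pi\nu|\,k^{-1-2\nu}.\tag{6}$$

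Let $F:\mathbb R^{k+1}\to L_2$ have columns $1,\sqrt\gamma v_1,\dots,\sqrt\gamma v_k$, and let $y=(1,0,\dots,0,1)^{\mathrm T}/\sqrt2$. Then $A=FF^*$, $B$ is the projection onto constants, and $Gf=\langle f,1\rangle Fy$. Moreover,
$$\langle Fy,A^{\nu-1}Fy\rangle=y^{\mathrm T}(F^*F)^\nu y=\{1+\gamma^\nu J_\nu(\chi)\}/2.$$
The operator $M$ has rank one, with $\psi=1$ and $\phi=A^{(p-1)/2}Fy/\sigma_\theta$. Taking $\nu=p$ and $\nu=2p$ yields
$$\sigma_\theta^2=\frac{1+\gamma^pJ_p(\chi)}2,\qquad\rho_\theta=\frac{1+\gamma^pJ_p(\chi)}{[2\{1+\gamma^{2p}J_{2p}(\chi)\}]^{1/2}}.$$

Both targets depend on $\chi$ but not on $\omega$. By (6) and $|\sin2\pi p|\le2|\sin\pi p|$, the effect of $\chi$ through $J_{2p}$ is uniformly of smaller order than its effect through $J_p$. Hence, for large $n$ and all $\theta\in\Theta$,
$$\big|\tau_\theta|_{\chi=1}-\tau_\theta|_{\chi=-1}\big|\ge c\,|\sin\pi\theta|\,\delta_n^{p}\,k^{-1-5p}.\tag{7}$$

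The sine factor explains the special role of $\theta=0$. The diagonal of a small integer power of $\Psi_\chi$ involves only short closed walks, which cannot go around the cycle. The diagonal of a fractional power depends on $\chi$.

### 5.2 Smoothness and indistinguishability

At each $t$, at most two of the $v_j(t)$ are nonzero. Derivatives of order $l$ of $\gamma\sum_jv_j(t)v_j(t')$ are therefore $O(\gamma kN^l)$. By interpolation, the $\alpha$-Hölder norm of this kernel is $O(\gamma kN^\alpha)=o(1)$.

The cross-covariance kernel is $\{1+\sqrt\gamma v_k(t)\}/\sqrt2$, and $\sqrt\gamma v_k$ has Hölder norm $O(\sqrt\gamma\,k^{\alpha+1/2})=o(1)$. All marginal variances are $1+o(1)$, and the singular value gap is at least $2^{-1/2}$. For large $n$, every model (5) thus belongs to $\mathcal P_\theta$ for all $\theta<1$.

**Lemma 1.** *Let $\mathbb P_\chi$ be the law of the whole sample under (5), averaged over independent uniform signs $\omega_h$ that are common to all subjects. The total variation distance between $\mathbb P_1$ and $\mathbb P_{-1}$ tends to zero.*

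## 6. Concluding Remarks

Avoiding an inverse operator makes a correlation of type (1) Lipschitz when the first singular value is separated. For sparse data this does not ensure root-$n$ estimation, as the range $-1/(2\alpha)<\theta<0$ shows. Singular correlation has the further advantage that $x^{1-\theta}$ is a polynomial at $\theta=0$.

The results concern worst-case risk over Hölder balls, with no assumptions on the spacing of the eigenvalues of $A$ and $B$. They do not exclude faster convergence at a fixed law. The estimator (4) uses the class constants and is meant to establish attainability; we have not studied its computation. The exact logarithmic factor and the case of growing $m$ remain open.

## Appendix

The $\alpha$-Hölder norm is the maximum of the sup norms of the derivatives of order less than $\alpha$ and the Hölder seminorms, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of order $\lceil\alpha\rceil-1$.

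(A1) The counts $L_i,L_i'\in\{2,\dots,m\}$ are nonrandom. The $S_{il}$ have a common density, as do the $T_{il}$, and both densities take values in $[1/\Lambda,\Lambda]$. All times, errors and pairs $(X_i,Y_i)$ are mutually independent.

(A2) For a fixed $\alpha>1$, the means of $X,Y$ and the kernels of $A,B,G$ have $\alpha$-Hölder norm at most $\Lambda$.

(A3) The errors are centered, and identically distributed within each process. One has $E\exp(Z^2/\Lambda^2)\le2$ for $Z=X(t),Y(t),\varepsilon_{il},\varepsilon'_{il}$ and all $t$.

(A4) The two largest singular values of $M$ differ by at least $g$.

**Proof of Lemma 1.** Additional measurements can only increase the distance, so take $L_i=L_i'=m$. Let $\chi$ be uniform and independent of $\omega$. By Pinsker's inequality it suffices to show that the mutual information between $\chi$ and the data tends to zero.

*Step 1: Separating the links of the cycle.* Write $\varepsilon_{il}=\sum_{j=1}^k\varepsilon_{ilj}$ with independent $N(0,1/k)$ summands, and reveal the vectors
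$$Z_{ij}=\big(\sqrt\gamma\,\eta_{ij}v_j(S_{il})+\varepsilon_{ilj}\big)_{l\le m},\qquad i\le n,\quad j<k.$$
The remaining part of $U_{il}$ is $\eta_{i0}+\sqrt\gamma\eta_{ik}v_k(S_{il})+\varepsilon_{ilk}$, and $v_k$ involves no signs. Given the times, these remaining parts and the $V_{il}$ are jointly independent of $(\chi,\omega,Z)$. They can therefore be discarded. We condition on the times until Step 4.

Give the cells of $I_1$ the label $\chi$, those of $I_k$ the label $1$, and every other cell $h$ the label $\omega_h$. Given the labels, the $Z_{ij}$ are independent, and
$$\sqrt kZ_{ij}\sim N(0,I+ww^{\mathrm T}),\qquad w=\sqrt{k\gamma}\,(v_j(S_{il}))_{l\le m},\qquad|w|^2\le Ck^2\gamma.$$
This law is unchanged when $w$ is replaced by $-w$. It thus depends on the labels only through $x_{ij}$, defined as the list of labels, *up to a common sign*, of the cells in $I_j\cup I_{j+1}$ that contain one of $S_{i1},\dots,S_{im}$.

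The Kullback–Leibler divergence of this law from $N(0,I)$ is
$$\{|w|^2-\log(1+|w|^2)\}/2\le|w|^4/4.$$
So any two of the possible densities $q_x,q_{x'}$ of $Z_{ij}$ satisfy $\int(\sqrt{q_x}-\sqrt{q_{x'}})^2\le d$, where $d=Ck^4\gamma^2$.

*Step 2: Comparison with erasures.* We use the known bound on information contraction by the Hellinger diameter (see Ordentlich and Polyanskiy, 2022), and include a proof.

Let $\mu$ be a law for $x$, let $\bar q=\sum_x\mu_xq_x$, and let $\Delta$ be a signed measure of total mass zero on the support of $\mu$. Then
$$\sum_x\Delta_xq_x=\sum_x\Delta_x(\sqrt{q_x}-\sqrt{\bar q})(\sqrt{q_x}+\sqrt{\bar q}),\qquad\sum_x\mu_x(\sqrt{q_x}+\sqrt{\bar q})^2\le4\bar q.$$
The Cauchy–Schwarz inequality and convexity of squared Hellinger distance give
$$\int\frac{(\sum_x\Delta_xq_x)^2}{\bar q}\le4d\sum_x\frac{\Delta_x^2}{\mu_x}.$$
Insert this in the identity
$$\mathrm{KL}(\mu'\|\mu)=\int_0^1(1-t)\int\frac{(\mu'-\mu)^2}{\mu+t(\mu'-\mu)}\,dt.$$
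It follows that passing from $x_{ij}$ to $Z_{ij}$ contracts divergence by the factor $\pi_n=4d$, which is less than one for large $n$.

Now let $O$ be any observation such that $Z_{ij}$ is independent of $(\chi,O)$ given $x_{ij}$. Then
$$I(\chi;Z_{ij}\mid O)\le\pi_nI(\chi;x_{ij}\mid O).$$
The right side is the conditional information in an observation that reveals $x_{ij}$ with probability $\pi_n$ and is otherwise blank. Replace the $Z_{ij}$ one at a time by such observations, with independent erasures, taking for $O$ all the other current observations. By the chain rule, the information about $\chi$ does not decrease. This is the channel comparison of Polyanskiy and Wu (2020).

*Step 3: Information requires a path.* Join two cells if both occur in some revealed $x_{ij}$. This graph is independent of the signs.

Suppose no path joins a cell of $I_1$ to a cell of $I_k$. Reverse all labels in the components that meet $I_1$. This is a bijection of the sign configurations that reverses $\chi$ and preserves every revealed $x_{ij}$. On this event the observations carry no information about $\chi$. The total information is therefore at most $\log2$ times the probability that a path exists.

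*Step 4: A path is unlikely.* Edges join only cells in equal or adjacent blocks, so a path from $I_1$ to $I_k$ contains at least $k$ cells. Each subject visits at most $m$ cells. The edges of the path therefore come from at least $\ell=\lceil k/m\rceil\ge2\log n$ subjects.

Call a subject active if one of its $x_{ij}$ is revealed, and call two subjects adjacent if they visit a common cell. A path yields a tree of $\ell$ active subjects under this adjacency.

Subjects are active with probability at most $k\pi_n$, independently of each other and of the times. Removing leaves one at a time shows that a specified tree is present with probability at most $(m^2/N)^{\ell-1}$. By Cayley's formula, the probability of a path is at most
$$\binom n\ell\ell^{\ell-2}(k\pi_n)^\ell\Big(\frac{m^2}N\Big)^{\ell-1}\le N\Big(\frac{e\,m^2nk\pi_n}N\Big)^\ell.$$
Since $n\delta_n^2\le N$, we have $nk\pi_n/N\le Cnk^5\gamma^2/N\le C/k$. For large $n$ the bound is at most $Ne^{-\ell}\le1/n$. ∎

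**Proof of Theorem 1.** Suppose the target is constant under each of two mixtures of models, with values $\tau_+$ and $\tau_-$. The two mixture risks of any estimator sum to at least $|\tau_+-\tau_-|(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the mixtures. Lemma 1 and (7) therefore give
$$\mathcal R_n(\theta)\ge c\,|\sin\pi\theta|\,\delta_n^p(\log n)^{-1-5p}.$$
For $\theta\in\Theta$ with $\theta\ge-1/2$, we have $|\sin\pi\theta|\ge c|\theta|$ and $1+5p\le9$. For $\theta<-1/2$, we have $\delta_n^p\le\delta_n^{3/2}\le n^{-1/2}$. It remains only to prove $\mathcal R_n(\theta)\ge cn^{-1/2}$.

Take $X\equiv\eta_0$ and $Y\equiv a\eta_0+(1-a^2)^{1/2}\eta_1$, so that $\sigma_\theta=\rho_\theta=a$. Compare $a=1/2$ with $a=1/2+c_1n^{-1/2}$. Even for noiseless observations, the divergence between the two samples is $O(c_1^2)$. Choosing $c_1$ small completes the proof. ∎

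The proof of the Proposition uses the following estimate. Let $A,A'$ be positive compact operators of norm at most $\Lambda$, and let $E=A'-A$ satisfy $\|E\|\le\lambda\le1$. Write $A_\lambda=A+\lambda I$, and let $\mathcal C$ be the boundary of $\{z:\operatorname{Re}z\ge\lambda/2,\ |z|\le2\Lambda+2\}$. For $f$ holomorphic on $\operatorname{Re}z>0$, put
$$P_z=(z-A_\lambda)^{-1},\qquad\mathcal L_f(E)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}f(z)P_zEP_z\,dz.$$
In an eigenbasis of $A_\lambda$, the map $\mathcal L_f$ multiplies the entries of $E$ by the divided differences $\{f(x)-f(y)\}/(x-y)$ at the corresponding eigenvalues.

**Lemma 2.** *Let $a,b\in[0,1]$, and suppose $|f(z)|\le F_0|z/\lambda|^\beta$ on $\mathcal C$.*

*(a) If $a+b+\beta\le5/6$, then $\|A_\lambda^a\{f(A_\lambda')-f(A_\lambda)\}A_\lambda^b\|\le CF_0\lambda^{a+b}$.*

*(b) If $a+b+\beta\le5/3$, then $\|A_\lambda^a\{f(A_\lambda')-f(A_\lambda)-\mathcal L_f(E)\}A_\lambda^b\|\le CF_0\lambda^{a+b}$.*

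*The left side of (a) is unchanged by adding a constant to $f$, and that of (b) by adding an affine function.*

*Proof.* For $z\in\mathcal C$ and $x\in[\lambda,\Lambda+1]$, we have $x\le2|z-x|$ and hence $|z|\le3|z-x|$. Thus $\|A_\lambda^aP_z\|\le3|z|^{a-1}$, and the resolvent $P_z'$ of $A'_\lambda$ has norm at most $3/|z|$. Apply Cauchy's formula with
$$P_z'-P_z=P_zEP_z+P_zEP_z'EP_z.$$
The weighted term containing $j=1,2$ factors $E$ has norm at most
$$CF_0\lambda^{j-\beta}\oint_{\mathcal C}|z|^{a+b+\beta-j-1}|dz|.$$
This is $O(F_0\lambda^{a+b})$ when $a+b+\beta\le j-1/6$. The last assertion is immediate. ∎

**Proof of the Proposition.** Primes denote quantities formed from $\Sigma'$. Put
$$s=-\theta/2,\qquad q=\min(p,3/2),\qquad\kappa=1+\lambda^{-\theta},\qquad r=|\theta|\lambda^q+\lambda^{3/2}.$$
It suffices to obtain a remainder $O(r)$ in (3). We have $\lambda\kappa=\lambda+\lambda^p$. Also $\lambda^{2p}\le\lambda^{3/2}$ if $\theta\le1/4$, and $\lambda^{2p}\le4\theta\lambda^q$ otherwise. Hence
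$$|\theta|\lambda^{q/2}+\lambda\kappa+\lambda^{3/4}\le Cr^{1/2}.\tag{8}$$

Call an operator *almost linear* if it equals $\mathcal L(\Sigma'-\Sigma)+O(r)$ in operator norm, for a linear map $\mathcal L$ that is determined by $(\Sigma,\lambda,\theta)$ and satisfies $\|\mathcal L(E)\|\le C\kappa\|E\|_{HS}$ for all $E$. In Steps 1–3 we show that
$$\|M'-M\|+\|A'^p-A^p\|\le Cr^{1/2},\tag{9}$$
$$A_\lambda^{q/2}(M'-M)B_\lambda^{q/2}\ \text{ and }\ A'^p-A^p\ \text{ are almost linear.}\tag{10}$$
Every statement about $A$ has a counterpart for $B$.

*Step 1: Smoothing the powers.* Let $f_\nu(z)=2z^\nu-(z+\lambda)^\nu$, so that $x^\nu-f_\nu(x+\lambda)$ is a second difference of $x^\nu$. Put $e(x)=x^{p/2}-x^{1/2}f_s(x+\lambda)$. For $0\le x\le\Lambda$,
$$|e(x)|\le C|\theta|\lambda^2(x+\lambda)^{q/2-2},\qquad|x^p-f_p(x+\lambda)|\le C|\theta|\lambda^q.\tag{11}$$
For $x\ge\lambda$ this follows from Taylor's theorem, because $s(s-1)$ and $p(p-1)$ are $O(|\theta|)$. For $x\le\lambda$, substitute $x=\lambda y$. Then use $|y^{p/2}-y^{1/2}|+|y^p-y|\le C|\theta|$ on $[0,3]$ and $|y^s-1|\le C|\theta|$ on $[1,3]$.

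Write $h_A=f_s(A_\lambda)$ and $\tilde M=h_AGh_B$. The spectral theorem gives
$$\|h_A\|+\|A_\lambda^{(q-1)/2}\|\le C\kappa^{1/2},\qquad\|A_\lambda^{1/2}h_A\|\le C.\tag{12}$$
Since $M-\tilde M=e(A)RB^{p/2}+A^{1/2}h_ARe(B)$, (11) implies
$$\|M-\tilde M\|\le Cr^{1/2},\qquad\|A_\lambda^{q/2}(M-\tilde M)B_\lambda^{q/2}\|\le Cr.$$

The same bounds hold for $M'-\tilde M'$ with the unprimed weights. Indeed, $\|A_\lambda(A_\lambda')^{-1}\|\le2$ gives $A_\lambda^2\le4(A_\lambda')^2$. Operator monotonicity of $x^{q/2}$ (the Löwner–Heinz theorem) then gives $\|A_\lambda^{q/2}(A_\lambda')^{-q/2}\|\le2$. In (9) and (10) we may therefore replace $M$ by $\tilde M$ and $A^p$ by $f_p(A_\lambda)$, and likewise for the primed operators.

*Step 2: Perturbing one factor.* On $\mathcal C$,
$$|f_s(z)-\lambda^s|\le C|\theta|\lambda^{(q-1)/2}|z/\lambda|^{1/3},\qquad|f_p(z)-\lambda^{p-1}(z-\lambda)|\le C|\theta|\lambda^q|z/\lambda|^{5/3}.\tag{13}$$
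For $p\le3/2$, these follow from $|w^\nu-1|\le|\nu||\log w|\max(1,|w|^\nu)$, applied with $w=z/\lambda$ and $w=1+z/\lambda$, and with $\nu=s\le1/4$ and $\nu=p-1\le1/2$. For $p>3/2$ we have $|\theta|>1/2$, and the two left sides are $O(|z|^{1/4})$ and $O(|z|^{3/2})$.

Let $d_A=f_s(A_\lambda')-f_s(A_\lambda)$. Lemma 2 and (13) yield
$$\|d_AA_\lambda^{1/2}\|\le Cr^{1/2},\qquad\|A_\lambda^{q/2}\{d_A-\mathcal L_{f_s}(A'-A)\}A_\lambda^{1/2}\|\le Cr.\tag{14}$$
The logarithmic mean is at least the geometric mean, so
$$\Big|\frac{x^s-y^s}{x-y}\Big|\le\frac{|s|\max(x^s,y^s)}{\sqrt{xy}}.$$
The map $E\mapsto A_\lambda^{q/2}\mathcal L_{f_s}(E)A_\lambda^{1/2}$ therefore multiplies entries by numbers of modulus at most $Cx^{(q-1)/2}\max(x^s,y^s)\le C\kappa$, where $x,y\in[\lambda,\Lambda+1]$. Its norm on Hilbert–Schmidt operators is at most $C\kappa$. Thus $A_\lambda^{q/2}d_AA_\lambda^{1/2}$ is almost linear.

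Similarly, $f_p(A_\lambda')-f_p(A_\lambda)$ is almost linear, by (13), Lemma 2(b) and the bound $|f_p'|\le C\kappa$ on $[\lambda,\Lambda+1]$. Its norm is $O(r^{1/2})$ by (8) and Lemma 2(a), applied with $a=b=0$, $\beta=\min(p,3/4)$ and $F_0=C\lambda^\beta$.

*Step 3: Perturbing the product.* We have
$$\tilde M'-\tilde M=h_A(G'-G)h_B+d_AG'h_B+h_AG'd_B+d_AG'd_B.$$
Because $A,A'\le A_\lambda$ and $B,B'\le B_\lambda$, both $G$ and $G'$ have the form $A_\lambda^{1/2}(\text{contraction})B_\lambda^{1/2}$. By (8), (12) and (14), the first three terms are $O(r^{1/2})$ and the last is $O(r)$. This proves (9).

Now apply the weights in (10). The first term is linear in $G'-G$, with norm $O(\kappa)$ as a linear map. In the second, replacing $G'$ by $G$ causes an error of at most
$$\|A_\lambda^{(q-1)/2}\|\,\|A_\lambda^{1/2}d_A\|\,\lambda\,\|h_BB_\lambda^{q/2}\|\le C\lambda\kappa r^{1/2}\le Cr.$$
What remains is $A_\lambda^{q/2}d_AA_\lambda^{1/2}$ multiplied by an operator of norm $O(1)$ that does not depend on $\Sigma'$. It is almost linear by Step 2. The third term is symmetric, and (10) follows.

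*Step 4: Perturbing the singular pair.* Put
$$H=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\quad K=\operatorname{diag}(A^p,0),\quad W=\operatorname{diag}(A_\lambda^{q/2},B_\lambda^{q/2}),\quad\Delta=H'-H.$$
The top eigenvalue of $H$ is $\sigma_\theta$. It has gap at least $g$ and unit eigenvector $w=(\phi,\psi)/\sqrt2$. Let $Q$ equal $(\sigma_\theta-H)^{-1}$ on $w^\perp$ and zero on $w$.

For small $\lambda_0$, (9) and the expansion of a simple isolated eigenvalue (Kato, 1995) give, with a suitable sign for $w'$,
$$\sigma_\theta'-\sigma_\theta=\langle w,\Delta w\rangle+O(r),\qquad w'=w+Q\Delta w+O(r).$$
Consequently,
$$\langle w',K'w'\rangle-\langle w,Kw\rangle=\langle w,(K'-K)w\rangle+2\langle QKw,\Delta w\rangle+O(r).$$
Since $q\le p$, we have $\|W^{-1}H\|+\|W^{-1}K\|\le C$. The identities $\sigma_\theta w=Hw$ and $\sigma_\theta Q=I-ww^*+HQ$ then imply
$$\|W^{-1}w\|+\|W^{-1}QKw\|\le C.$$
So $\Delta$ enters both scalar expansions through $W\Delta W$, evaluated at bounded vectors that do not depend on $\Sigma'$.

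By (10), the changes in $\sigma_\theta$ and in $\langle\phi,A^p\phi\rangle=2\langle w,Kw\rangle$ are almost linear. By (9) they are $O(r^{1/2})$. The same holds for $\langle\psi,B^p\psi\rangle$. These three quantities are bounded above. They are also bounded away from zero, because $g\le\sigma_\theta\le\|A^{p/2}\phi\|\|B^{p/2}\psi\|$. A Taylor expansion of (2) shows that the change in $\rho_\theta$ is almost linear too. The Riesz representation theorem supplies $D$. ∎

**Proof of Theorem 2.** Consider one of the regressions in Section 3.2. It has $n'\asymp n$ independent observations $(x_i,Z_i)$ and a design density bounded above and below. Its regression function $f$ has bounded $\alpha$-Hölder norm, and its errors are conditionally sub-exponential, uniformly in the design.

Let $b(x)$ be the vector of cellwise $L_2$-orthonormal polynomial basis functions, so that $|b(x)|\le CN_1$. The matrix $\Omega=n'^{-1}\sum_ib(x_i)b(x_i)^{\mathrm T}$ is block diagonal, with blocks of bounded size. By Bernstein's inequality for its entries, its eigenvalues lie in $[c,C]$ outside an event of probability
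$$CN_1^2\exp(-cn/N_1^2)=O(1/n),$$
where we use $\alpha>1$. Condition on a design outside this event, and let $\check f$ be the least squares estimate.

Some piecewise polynomial approximates $f$ uniformly to within $CN_1^{-\alpha}\le Cn^{-1/2}$. Least squares is a projection in the empirical norm, which is equivalent to the $L_2$ norm on the fitted space. The conditional bias of $\check f$ therefore has $L_2$ norm $O(n^{-1/2})$.

For a kernel $D$ with coefficient vector $d=\int Db$, we have $\langle D,\check f\rangle=\sum_ia_iZ_i$, where $a_i=d^{\mathrm T}\Omega^{-1}b(x_i)/n'$. The block structure gives
$$\sum_ia_i^2\le C\|D\|_{HS}^2/n,\qquad\max_i|a_i|\le C\|D\|_\infty/n.\tag{15}$$
Combining the six regressions, there is an event $\mathcal E$, determined by the second-half design and of probability $1-O(1/n)$, such that for every fixed $D$,
$$E\big\{|\langle D,\check\Sigma_2-\Sigma\rangle_{HS}|\,1_{\mathcal E}\big\}\le C\|D\|_{HS}\,n^{-1/2}.\tag{16}$$

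Next, unit functions $u,v$ in the range of $\Pi$ satisfy $\|u\otimes v\|_\infty\le CN_0$. By (15) and Bernstein's inequality, $\langle u\otimes v,\check f\rangle$ deviates from its conditional mean by more than $C(\sqrt{t/n}+N_0t/n)$ with probability at most $2e^{-t}$. Take a union bound over pairs from a $1/4$-net of the unit sphere, which has $e^{O(N_0)}$ elements, with $t$ a large multiple of $N_0$. Adding the bias and the projection error $O(N_0^{-\alpha})$, we obtain, with probability $1-O(1/n)$,
$$\|\Pi\check\Sigma_1\Pi-\Sigma\|\le C\big(\sqrt{N_0/n}+N_0^2/n+N_0^{-\alpha}\big)\le C\delta_n.$$
On this event $\|\hat\Sigma-\Sigma\|\le\lambda=C_0\delta_n$, provided $C_0$ is large enough.

The Proposition, with base point $\hat\Sigma$, shows that the error of (4) before truncation is
$$\langle D(\hat\Sigma,\lambda,\theta),\check\Sigma_2-\Sigma\rangle_{HS}+O(|\theta|\lambda^{1-\theta}+\lambda^{3/2}).$$
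Truncation does not increase the error, and it keeps the loss bounded on the exceptional events. By independence of the two halves and (16),
$$E|\hat\tau_\theta-\tau_\theta|\le C\{(1+\lambda^{-\theta})n^{-1/2}+|\theta|\lambda^{1-\theta}+\lambda^{3/2}\}.$$
Here $\lambda^{3/2}\le Cn^{-1/2}$ because $\alpha>1$. If $\theta\le1/\log n$, then $\lambda^{-\theta}\le C$. Otherwise $n^{-1/2}\le C\theta\lambda$, so that $\lambda^{-\theta}n^{-1/2}\le C\theta\lambda^{1-\theta}$. ∎

**Proof of the Corollary.** Part (i) follows from the two theorems, since $\delta_n^{1-\theta}\le n^{-1/2}$ exactly when $\theta\le-1/(2\alpha)$.

For (ii), note that $n^{-1/2}/\delta_n=n^{-1/(4\alpha+2)}$. Sufficiency follows from Theorem 2. Conversely, if the risk is $O(n^{-1/2})$, Theorem 1 gives
$$|\theta_n|\le Cn^{-1/(4\alpha+2)}\delta_n^{\theta_n}(\log n)^9.$$
As $\delta_n^{\theta_n}=n^{o(1)}$, the sequence $\theta_n$ is polynomially small. Hence $\delta_n^{\theta_n}\to1$, and the stated bound follows. ∎
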